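# Finite-sample Tukey–Kramer comparisons of normal means under covariance heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**
We consider all pairwise comparisons among $K$ independent normal samples whose variances are unknown and unequal. We prove that Banerjee-type $t$ intervals can be used at the per-comparison level of Tukey's range test. If they are computed with $n_i-2$ in place of $n_i-1$, their simultaneous coverage is at least $1-\alpha$ for every $K$, every $\alpha$, all sample sizes $n_i\ge 3$ and all variances. With the usual $n_i-1$, the same holds up to an explicit remainder when the normal critical value exceeds $\sqrt2$. The remainder is exponentially small in the sample sizes and can be absorbed into the level. Both results follow from a comparison with the known-variance problem that holds for any prescribed family of pairs. A union bound over coordinates then gives a studentized maximum-type test for normal mean vectors whose level is guaranteed in every dimension and for all covariance matrices.

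**Keywords** Multi-sample hypothesis · Behrens–Fisher problem · Tukey–Kramer procedure · Maximum-type statistics · Finite-sample validity

## 1 Introduction

Experiments in genomics and medicine often compare many treatments with few replicates of each, and a treatment that changes a mean often changes a variance too. Each variance must then be estimated from its own small sample. This paper studies what that estimation costs in simultaneous inference.

Let $\boldsymbol X_{i1},\dots,\boldsymbol X_{in_i}\in\mathbb R^p$, $i=1,\dots,K$, be $K\ge2$ independent samples with mean vectors $\boldsymbol\mu_i$ and unrelated covariance matrices $\boldsymbol\Sigma_i$. We wish to test

$$H_0:\boldsymbol\mu_1=\cdots=\boldsymbol\mu_K \tag{1}$$

and to identify the nonzero differences $\mu_{il}-\mu_{jl}$. Write $\bar X_{il}$ for the sample means and $\hat\sigma_{il}^2=n_i^{-1}\sum_k(X_{ikl}-\bar X_{il})^2$. Extending Chang et al. (2017), Wu and Hu (2024) calibrated

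$$T_{smax}=\max_{l}\max_{i<j}\frac{|\bar X_{il}-\bar X_{jl}|}{(\hat\sigma_{il}^2/n_i+\hat\sigma_{jl}^2/n_j)^{1/2}}$$

by a parametric bootstrap. Their guarantee is asymptotic. For three normal samples of size 40, they report empirical sizes as large as 0.098 at the nominal level 0.05.

The difficulty is already present when $p=1$. For known variances, Hayter (1984) proved the Tukey–Kramer conjecture: the critical value of the normal range is conservative, whatever the variances are. For unknown variances and one comparison, finite-sample guarantees go back to Hsu (1938) and Banerjee (1961). Later work on a single comparison includes Qiu and Zhang (2017), Wang and Liu (2026) and Taraldsen (2026).

For unknown variances and all pairs, the standard methods are that of Games and Howell (1976) and the C and T3 procedures of Dunnett (1980). They rest on approximations and simulation, and Proposition 1 shows that none is conservative in general. The classical single-stage methods with a guarantee use Bonferroni or Šidák bounds, as in Tamhane (1977), or project a confidence region for all $K$ means; see Hochberg and Tamhane (1987, Chap. 7). These methods do not attain Tukey's critical value as the samples grow. To our knowledge, no counterpart of Hayter's theorem has been available for separately estimated variances.

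We prove such a counterpart. The groups are replaced, one at a time, by normal observations whose variances are random but known. The conditional coverage probability satisfies differential inequalities in the error of a group mean and in its estimated scale. An explicit coupling of the Student and normal laws then shows that the replacements do not increase coverage.

Section 2 describes the procedures and Sect. 3 states their properties. Section 4 gives numerical values, and Sect. 5 discusses the limitations. The proofs are in the Appendix.

**Notation.** The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. The variables $Z_1,Z_2,\dots$ are independent and standard normal. We write $F_m$ for Student's distribution function with $m$ degrees of freedom, $\chi_m$ for the square root of a $\chi^2_m$ variable, and $n=\min_i n_i$.

## 2 Methodology

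### 2.1 Simultaneous intervals

For $z>0$ and an integer $m\ge1$, put

$$t_m(z)=F_m^{-1}\{\Phi(z)\},\qquad \gamma_m(z)=t_m(z)/\sqrt m .$$

Given $z$ and integers $m_1,\dots,m_K$, define the radii $R_{il}=\gamma_{m_i}(z)\hat\sigma_{il}$ and the intervals

$$C_{ijl}=\bar X_{il}-\bar X_{jl}\pm\left(R_{il}^2+R_{jl}^2\right)^{1/2}. \tag{2}$$

When $m_i=n_i-1$, the radius is the half-width of the usual one-sample $t$ interval with error probability $2\bar\Phi(z)$, and (2) is Banerjee's interval.

### 2.2 Critical values

Define

$$\pi_K(z)=P\Big(\max_{i\le K}Z_i-\min_{i\le K}Z_i>\sqrt2\,z\Big),\qquad
\varepsilon_m(z)=\sqrt{2/\pi}\;E\big(\sqrt2-\gamma_m(z)\chi_m\big)_+ .$$

Both functions are continuous and decrease to zero. For $0<\alpha<1$ we consider two calibrations.

* **Calibration I** (for $n\ge3$). Take $m_i=n_i-2$, and let $z$ solve $\pi_K(z)=\alpha/p$.
* **Calibration II** (for $n\ge2$). Take $m_i=n_i-1$, and let $z$ be the smallest number in $[\sqrt2,\infty)$ with $\pi_K(z)+\sum_i\varepsilon_{m_i}(z)\le\alpha/p$.

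### 2.3 The test with and without screening

We reject (1) if some interval (2) excludes zero. For equal sample sizes, this means that $T_{smax}>\sqrt n\,\gamma_{m_1}(z)$. Screening is allowed, provided that $z$ is not recomputed afterwards.

**Algorithm 1**

1. Choose a calibration before seeing the data, and compute $z$.
2. Compute the intervals (2).
3. Retain all triples $(i,j,l)$, or any subset selected from the data.
4. Declare $\mu_{il}\ne\mu_{jl}$ for each retained triple with $0\notin C_{ijl}$. Reject $H_0$ if there is such a triple.

## 3 Theoretical properties

We use two conditions. The second is needed only in Theorem 3.

**(A.1)** The samples are independent, and each consists of i.i.d. vectors. Every coordinate is normal, $X_{ikl}\sim N(\mu_{il},\sigma_{il}^2)$ with $\sigma_{il}>0$. The dependence between coordinates is arbitrary.

**(A.2)** The level $\alpha\le0.1$ is fixed and $\log^2(Kp)/n\to0$. The numbers $K$ and $p$ may be bounded or grow.

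When $p=1$ we omit the index $l$. We first record why the standard procedures cannot have a general guarantee.

**Proposition 1** *Assume* (A.1) *with $p=1$, equal variances and a fixed common sample size $n\ge2$. Consider intervals centered at $\bar X_i-\bar X_j$ with half-widths at most $c_K(\hat\sigma_i^2+\hat\sigma_j^2)^{1/2}$, where $c_K=o(K^{1/(2n-2)})$. Their simultaneous coverage tends to zero as $K\to\infty$. At any fixed $\alpha$, this applies to the Games–Howell, C and T3 procedures and to the parametric bootstrap for $T_{smax}$.*

Let $\mathcal E$ be any nonrandom set of pairs from $\{1,\dots,K\}$. If the standard errors $v_i>0$ were known, the simultaneous coverage over $\mathcal E$ would be

$$\Pi_{\mathcal E}(z;v_1,\dots,v_K)=P\Big(|v_iZ_i-v_jZ_j|\le z\,(v_i^2+v_j^2)^{1/2}\ \text{ for all }\{i,j\}\in\mathcal E\Big).$$

Our main result compares this with the actual coverage

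$$P_{\mathcal E}=P\big(\mu_i-\mu_j\in C_{ij}\ \text{ for all }\{i,j\}\in\mathcal E\big).$$

**Theorem 1** *Assume* (A.1) *with $p=1$.*

(i) *If $m_i=n_i-2\ge1$ for all $i$, then for every $z>0$,*

$$P_{\mathcal E}\ \ge\ E\,\Pi_{\mathcal E}(z;\kappa_1\hat\sigma_1,\dots,\kappa_K\hat\sigma_K)\ \ge\ \inf_{\boldsymbol v}\Pi_{\mathcal E}(z;\boldsymbol v), \tag{3}$$

*where $\kappa_i=e^{-z^2/2}\{1+\gamma_{m_i}^2(z)\}^{m_i/2}/E\chi_{m_i}$.*

(ii) *If $m_i=n_i-1\ge1$ for all $i$, then for every $z\ge\sqrt2$,*

$$P_{\mathcal E}\ \ge\ \inf_{\boldsymbol v}\Pi_{\mathcal E}(z;\boldsymbol v)-\sum_{i=1}^K\varepsilon_{m_i}(z). \tag{4}$$

*For such $z$, and with $s=2/z^2$,*

$$\varepsilon_m(z)\le\min\left\{\frac{2}{\sqrt\pi}\big(se^{1-s}\big)^{m/2},\ \ \frac{2\,\gamma_m(z)^{-m}}{\sqrt\pi\,(m+1)\,\Gamma(m/2+1)},\ \ 2\sqrt e\,\bar\Phi(z)\right\}. \tag{5}$$

**Remark 1** No multiplier smaller than $\gamma_{n_i-1}(z)$ can give $P_{\mathcal E}\ge\inf_{\boldsymbol v}\Pi_{\mathcal E}$ for every $\mathcal E$. To see this, take one pair $\{i,j\}$ and let $\sigma_j/\sigma_i\to0$, so that (2) becomes a one-sample $t$ interval. Thus part (ii) uses the smallest candidate multipliers, and part (i) gives up one degree of freedom.

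**Remark 2** For equal sample sizes the $\kappa_i$ cancel in (3). The true coverage of (2) is then at least the expected coverage that the parametric bootstrap assigns to the critical value $z$.

**Theorem 2** *Assume* (A.1), *and use Calibration I with $n\ge3$ or Calibration II with $n\ge2$. For every $K\ge2$, $p\ge1$ and $0<\alpha<1$, and for all mean vectors and covariance matrices,*

$$P\big(\mu_{il}-\mu_{jl}\in C_{ijl}\ \text{ for all } i<j\text{ and all } l\big)\ge1-\alpha .$$

*In particular, under any screening rule and any configuration of means, Algorithm 1 makes a false declaration with probability at most $\alpha$.*

**Remark 3** Let $p=1$, fix $\alpha\le0.1$, and let $\pi_K(z)=\alpha$. By (4) and Hayter's theorem, the unmodified Banerjee intervals have familywise error at most $\alpha+\sum_i\varepsilon_{n_i-1}(z)$. For fixed $K$, the excess is exponentially small in $n$ by the first bound in (5). As $K\to\infty$ we have $z\sim2\sqrt{\log K}$. The third bound then shows that the excess is at most $K^{-1+o(1)}$, uniformly over all $n_i\ge2$.

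The last theorem measures how much of the level is used and gives a condition for consistency.

**Theorem 3** *Assume* (A.1) *and* (A.2), *and use either calibration without screening.*

(i) *If $\boldsymbol X_{ik}\sim N(\boldsymbol\mu,n_i\boldsymbol I_p)$ for all $i,k$, then*

$$P(\text{reject }H_0)=1-(1-\alpha/p)^p+o(1).$$

*Hence the supremum of the null rejection probability tends to $\alpha$ when $p=1$, and is at least $1-e^{-\alpha}-o(1)$ in general.*

(ii) *The power tends to one if*

$$\max_{l}\max_{i<j}\frac{|\mu_{il}-\mu_{jl}|}{(\sigma_{il}^2/n_i+\sigma_{jl}^2/n_j)^{1/2}}-z\to\infty .$$

## 4 Numerical illustration

The values in this section come from standard tables and from (5); no simulation is involved. We take $p=1$ and $\alpha=0.05$.

**Table 1** Per-comparison levels

| $K$ | Solution of $\pi_K(z)=\alpha$ | Level $2\bar\Phi(z)$ | Bonferroni level |
|---|---|---|---|
| 3 | 2.344 | $1.91\times10^{-2}$ | $1.67\times10^{-2}$ |
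| 10 | 3.164 | $1.56\times10^{-3}$ | $1.11\times10^{-3}$ |
| 100 | 4.303 | $1.7\times10^{-5}$ | $1.0\times10^{-5}$ |

For ten samples of size 11 we have $t_{10}(z)>4.14$, and the second bound in (5) makes the total remainder smaller than $0.0006$. Banerjee's intervals can therefore be used at a level 40% above the Bonferroni level, with simultaneous coverage at least $0.9494$ for all variances. For samples of size 21, the remainder is below $2\times10^{-5}$.

Calibration II removes these small deficits by raising $z$ slightly. It is the natural choice at such sample sizes, where the degree of freedom lost in Calibration I can outweigh the gain over the Bonferroni level.

## 5 Conclusion and discussion

Theorem 1 turns any variance-free coverage bound for pairwise comparisons with known variances into a finite-sample bound with separately estimated variances. For all pairs it gives a Tukey–Kramer theorem for the several-sample Behrens–Fisher problem. It also gives a maximum-type test for mean vectors that needs no relation between $K$, $p$ and the sample sizes.

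The results have limitations. The proofs use normality of each coordinate. The coordinates are combined by a union bound, so the test does not gain from correlation between them as the bootstrap can. The intervals use the degrees of freedom of each sample separately, and they are wider than Welch-type intervals when the variances are similar. Finally, we have not shown that the remainder in (4) can be dropped. For a single pair it can, by Banerjee's theorem.

## A. Appendix

We first give four lemmas. The first is the known-variance theorem.

**Lemma 1** (Hayter 1984) *If $\mathcal E$ consists of all pairs, then $\Pi_{\mathcal E}(z;\boldsymbol v)\ge1-\pi_K(z)$ for all $z>0$ and all $v_1,\dots,v_K>0$.*

Fix $m\ge1$, and let $X\sim N(0,1)$ and $W\sim\chi_m^2$ be independent. Put

$$S=(X^2+W)^{1/2},\qquad \theta=\arctan(X/\sqrt W),\qquad \beta=\beta_m=E\chi_m=\frac{\sqrt2\,\Gamma((m+1)/2)}{\Gamma(m/2)}.$$

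The angle $\theta$ is independent of $S$ and has density $\beta(2\pi)^{-1/2}\cos^{m-1}\theta$ on $(-\pi/2,\pi/2)$. Its normal score $\zeta(\theta)=\Phi^{-1}\{F_m(\sqrt m\tan\theta)\}$ is odd and analytic, and

$$\zeta'(\theta)=\beta\cos^{m-1}\theta\;e^{\zeta(\theta)^2/2}. \tag{6}$$

For $\theta\ge0$, write $L=-2\log\cos\theta\in[0,\infty)$ and $A(L)=\zeta(\theta)^2$. Bounds of the kind in the next lemma go back to Wallace (1959). We also need the convexity, so we give a full proof.

**Lemma 2** *The function $A$ is convex, $A(0)=0$, and $m-\tfrac12<\beta^2\le A'\le m$. The function $\zeta$ is convex on $[0,\pi/2)$.*

*Proof* Put $b_m=\beta_m^2/(m-\frac12)$. Since $\beta_{m+2}=\beta_m(m+1)/m$,

$$\frac{b_{m+2}}{b_m}=\frac{m^3+\frac32m^2-\frac12}{m^3+\frac32m^2}<1 .$$

As $b_m\to1$, this gives the classical inequality $\beta^2>m-\frac12$.

Both $\zeta^2$ and $L$ are analytic in $\theta^2$ near zero, and $L\sim\theta^2$. Hence $A$ is analytic at zero, with $A(0)=0$ and $A'(0)=\beta^2$. By (6),

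$$A'=\zeta\zeta'\cot\theta>0,\qquad (A')^2=\frac{\beta^2A\,e^{A-mL}}{1-e^{-L}} .$$

Let $J=2A''/A'$ and $N=A'/A-1/\{2\sinh(L/2)\}$. Logarithmic differentiation gives

$$J=\frac{A'}{A}+A'-m-\frac1{e^L-1}=N+A'-m+\frac1{e^{L/2}+1}. \tag{7}$$

Taylor expansion gives $N(0+)=J(0)/4$, so $J(0)=\frac43(\beta^2-m+\frac12)>0$. At any zero of $J$ we have $A''=0$, and therefore

$$J'=\frac1{4\sinh^2(L/2)}-\Big(\frac{A'}A\Big)^2,$$

which has the sign of $-N$.

Suppose that $J$ has a first zero $L_1$. Convexity on $[0,L_1]$ gives $A'/A\ge1/L$ there, so $N(L_1)>0$. Hence $J$ is negative just after $L_1$, and (7) gives

$$A'(L_1)<m-\frac1{e^{L_1/2}+1}.$$

If $J$ had a next zero $L_2$, then $J'(L_2)\ge0$, so $N(L_2)\le0$ and

$$A'(L_2)\ge m-\frac1{e^{L_2/2}+1}>A'(L_1).$$

This is impossible because $A''<0$ on $(L_1,L_2)$. Thus $A'\le A'(L_1)<m$ on $(L_1,\infty)$. Since $A\to\infty$, (7) gives $\limsup_{L\to\infty}J<0$. Then $A'$ decays exponentially and $A$ is bounded, a contradiction.

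We conclude that $J>0$ everywhere, so $A$ is convex, $A'\ge\beta^2$ and $N>0$. By (7), $2A''>A'(A'-m)$. If $A'$ exceeded $m$ anywhere, it would blow up at a finite $L$. Hence $A'\le m$. Finally, (6) gives

$$\zeta''/\zeta'=\zeta\zeta'-(m-1)\tan\theta=(A'-m+1)\tan\theta\ge0 .\qquad\square$$

We now construct the coupling. Fix $z>0$, and put $\gamma=\gamma_m(z)$, $\theta_0=\arctan\gamma$ and $L_0=-2\log\cos\theta_0$. Then $\zeta(\theta_0)=z$. Define

$$\kappa=\frac1{\zeta'(\theta_0)\cos\theta_0}=\frac{e^{(mL_0-z^2)/2}}{\beta},\qquad R=\gamma\sqrt W,\qquad X^*=\kappa S\zeta(\theta),\qquad R^*=z\kappa S .$$

This $\kappa$ is the constant in Theorem 1. Also put $I(x,r)=r-x^2/r$ for $r>0$.

**Lemma 3** *Given $R^*$, the variable $X^*$ is centered normal with standard deviation $R^*/z$. Moreover:*

(a) $|X^*|\ge|X|$;

(b) *if $|X|\le R$, then* $I(X^*,R^*)\le I(X,R)$;

(c) $R^*\le\gamma S$;

(d) $R^*-|X^*|\le R-|X|$.

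*Proof* The first assertion holds because $\zeta(\theta)$ is standard normal and independent of $S$. By symmetry and homogeneity, we may take $\theta\ge0$ and $S=1$ in the rest. Then $X=\sin\theta$ and $R=\tan\theta_0\cos\theta$.

(a) Lemma 2 gives $z^2\le mL_0$, so $\kappa\ge1/\beta$. It also gives $\zeta^2\ge\beta^2L\ge\beta^2(1-e^{-L})=\beta^2\sin^2\theta$.

(b) Here $L\le L_0$. We have $A'(L_0)=z/(\kappa\sin\theta_0)$, so convexity of $A$ yields

$$I(X^*,R^*)=\frac\kappa z\{A(L_0)-A(L)\}\le\frac{L_0-L}{\sin\theta_0}.$$

On the other hand,

$$I(X,R)=\frac1{\sin\theta_0}\Big(\frac{\cos\theta}{\cos\theta_0}-\frac{\cos\theta_0}{\cos\theta}\Big)=\frac{2\sinh\{(L_0-L)/2\}}{\sin\theta_0}\ge\frac{L_0-L}{\sin\theta_0}.$$

(c) At $\theta=0$, part (b) reads $z\kappa\le\gamma$.

(d) If $\theta\ge\theta_0$, convexity of $\zeta$ gives

$$X^*-R^*=\kappa\{\zeta(\theta)-\zeta(\theta_0)\}\ge\frac{\theta-\theta_0}{\cos\theta_0}\ge\frac{\sin(\theta-\theta_0)}{\cos\theta_0}=X-R .$$

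If $\theta<\theta_0$, note that $\partial_xI+\partial_rI=(1-x/r)^2\ge0$. By (a) and (b),

$$I(X^*,R+X^*-X)\ge I(X,R)\ge I(X^*,R^*).$$

Since $I$ is strictly increasing in $r$, the claim follows. $\square$

The last lemma describes coverage as a function of one group. For $j=2,\dots,K$, fix $v_j,r_j>0$ and let $Y_j\sim N(0,v_j^2)$ be independent. With $(Y_1,r_1)=(x,r)$, define

$$H(x,r)=P\Big(|Y_j-Y_k|\le(r_j^2+r_k^2)^{1/2}\ \text{ for all }\{j,k\}\in\mathcal E\Big). \tag{8}$$

The proof uses a cluster reflection, a device from statistical mechanics; see Wolff (1989) and Cohen-Alloro and Peled (2020).

**Lemma 4** *The function $H$ is even in $x$ and continuously differentiable on $\mathbb R\times(0,\infty)$.*

(a) *There is a bounded continuous function $B\ge0$ on $[0,\infty)\times(0,\infty)$, nonincreasing in $x$, such that for $x\ge0$,*

$$\partial_xH\le0,\qquad \partial_xH+\partial_rH\le B\le\partial_rH .$$

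(b) *If $r_j\ge\sqrt2\,v_j$ for all $j\ge2$, then $\partial_xH+u\,\partial_rH\le0$ whenever $x\ge0$ and $0\le u\le\min(1,2x/r)$.*

*Proof* Evenness follows by changing all signs. Sums over $j$ below run over the indices with $\{1,j\}\in\mathcal E$. Put $d_j=(r^2+r_j^2)^{1/2}$ and $w_j=r/d_j\in(0,1)$.

Let $q_j(x)=q_j(x,r)$ be the density of $Y_j$ at $x-d_j$, multiplied by the probability that all constraints in (8) other than $\{1,j\}$ hold when $Y_j=x-d_j$. By symmetry, $q_j(-x)$ is the corresponding quantity at the other endpoint, $Y_j=x+d_j$. Each remaining constraint involves a variable $Y_k$ with $k\notin\{1,j\}$. By dominated convergence, these boundary integrals are therefore jointly continuous in the endpoints. Differentiating with respect to the endpoints gives

$$\partial_xH=-\sum_j\{q_j(x)-q_j(-x)\},\qquad \partial_rH=\sum_jw_j\{q_j(x)+q_j(-x)\}. \tag{9}$$

We claim that

$$q_j(x)\ge e^{2xd_j/v_j^2}\,q_j(-x)\qquad(x\ge0). \tag{10}$$

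Write $Y_k=x+e_ka_k$ for $k\ge2$, with $e_k=\pm1$ and $a_k\ge0$. Both $q_j(x)$ and $q_j(-x)$ are integrals over $(a_k)_{k\ne j}$, with $a_j=d_j$, of the sum of

$$\prod_{k\ge2}v_k^{-1}\phi\{(x+e_ka_k)/v_k\} \tag{11}$$

over the sign vectors that satisfy the constraints. For $q_j(x)$ we require $e_j=-1$, and for $q_j(-x)$ we require $e_j=1$.

Fix the magnitudes $a_k$. A constraint $\{1,k\}$ reads $a_k\le d_k$ and does not involve the signs. A constraint between $k,k'\ge2$ bounds $|a_k-a_{k'}|$ if the signs agree and $a_k+a_{k'}$ if they differ. It therefore fails for all signs, holds for all signs, or holds exactly when $e_k=e_{k'}$. In the last case, join $k$ and $k'$ by an edge.

The admissible sign vectors, if there are any, are those that are constant on each connected component. Let $\mathcal C$ be the component of $j$. Reversing the signs on $\mathcal C$ is a bijection from the admissible vectors with $e_j=1$ to those with $e_j=-1$. It multiplies (11) by

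$$\exp\Big(2x\sum_{k\in\mathcal C}a_k/v_k^2\Big)\ge e^{2xd_j/v_j^2}.$$

This proves (10).

(a) Put $B(x,r)=2\sum_jw_jq_j(-x)$. The three inequalities follow from (9), (10) and $w_j\le1$.

For fixed $r$, the function $q_j$ is a marginal of a Gaussian function restricted to a convex polyhedron. Marginals of log-concave functions are log-concave (Prékopa 1973). Hence, for $0\le y\le x$,

$$q_j(-y)\ge\min\{q_j(-x),q_j(x)\}=q_j(-x).$$

Thus $B$ is nonincreasing in $x$. It is bounded because $q_j\le\phi(0)/v_j$.

(b) Put $\lambda_j=xd_j/v_j^2$. The assumptions give

$$\lambda_j\ge\frac{2xd_j}{r_j^2}=\frac{(2x/r)\,w_j}{1-w_j^2}\ge\frac{uw_j}{1-u^2w_j^2}\ge\operatorname{artanh}(uw_j).$$

By (10),

$$q_j(x)-q_j(-x)\ge\tanh(\lambda_j)\{q_j(x)+q_j(-x)\}\ge uw_j\{q_j(x)+q_j(-x)\}.$$

Summing over $j$ and using (9) completes the proof. $\square$

### A.1 Proof of Proposition 1

The $\lfloor K/2\rfloor$ disjoint pairs $(1,2),(3,4),\dots$ give independent variables

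$$\frac{\sqrt{n-1}\,(\bar X_i-\bar X_j-\mu_i+\mu_j)}{(\hat\sigma_i^2+\hat\sigma_j^2)^{1/2}}$$

with distribution $F_{2n-2}$. Each exceeds $\sqrt{n-1}\,c_K$ with probability at least $c(1+c_K)^{-(2n-2)}$, where $c>0$ depends only on $n$. The probability that none does so tends to zero.

The Games–Howell, C and T3 procedures use quantiles of the studentized range or maximum modulus of at most $K^2$ normal variables, with degrees of freedom in $[n-1,2n-2]$. These quantiles are $O(\sqrt{\log K})$. By the union bound, so is the bootstrap critical value. $\square$

### A.2 Proof of Theorem 1

Let $\tau_i=\sigma_i/\sqrt{n_i}$ and $Y_i=\bar X_i-\mu_i$. Then $Y_i\sim N(0,\tau_i^2)$ is independent of $\hat\sigma_i\sim\tau_i\chi_{n_i-1}$. Coverage is the event

$$|Y_i-Y_j|\le(R_i^2+R_j^2)^{1/2}\quad\text{for all }\{i,j\}\in\mathcal E. \tag{12}$$

Let $(Y_i^*,R_i^*)$ be distributed as $\tau_i(X^*,R^*)$ in Lemma 3 with $m=m_i$, independently over $i$ and of the data. If all the pairs in (12) are starred, its probability is

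$$E\,\Pi_{\mathcal E}(z;R_1^*/z,\dots,R_K^*/z). \tag{13}$$

We replace the pairs by starred pairs one at a time. At each step, relabel the current group as group 1, rescale so that $\tau_1=1$, and condition on the radii of the other groups. Their errors are then independent centered normal variables, whether or not they have already been replaced. So the conditional probability of (12), as a function of the first pair, has the form (8).

**Part (i).** The first pair can be represented as $(X,\rho(G))$, where

$$\rho(y)=\gamma(W+y^2)^{1/2},$$

and $X,G\sim N(0,1)$ and $W\sim\chi^2_{n_1-2}$ are independent. Construct $(X^*,R^*)$ from $(X,W)$ as in Lemma 3. Then $R=\rho(0)$, and $R^*\le\rho(X)$ by Lemma 3(c).

Since $\partial_rH\ge B$,

$$H(X,\rho(G))\ge H(X,R)+\int_R^{\rho(G)}B(|X|,r)\,dr. \tag{14}$$

We claim that

$$H(X^*,R^*)\le H(X,R)+\int_R^{\rho(X)}B(|X|,r)\,dr. \tag{15}$$

If $R^*\le R$, this follows from Lemma 3(a) and the monotonicity of $H$ in $|x|$ and in $r$. If $R^*>R$, Lemmas 3(d) and 4(a) give

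$$\begin{aligned}
H(X^*,R^*)&\le H(|X|+R^*-R,\,R^*)\\
&=H(X,R)+\int_R^{R^*}(\partial_xH+\partial_rH)(|X|+r-R,\,r)\,dr\\
&\le H(X,R)+\int_R^{R^*}B(|X|,r)\,dr .
\end{aligned}$$

This implies (15).

Now fix $W$ and $r$. As functions of $|X|$, the quantity $B(|X|,r)$ is nonincreasing and $\mathbf 1\{\rho(X)>r\}$ is nondecreasing. Their covariance is therefore nonpositive. Since $G$ is an independent copy of $X$,

$$E\big[B(|X|,r)\mathbf 1\{\rho(X)>r\}\mid W\big]\le E\big[B(|X|,r)\mathbf 1\{\rho(G)>r\}\mid W\big].$$

Integrating over $r>R$ and over $W$, and using (14) and (15), we obtain

$$EH(X^*,R^*)\le EH(X,\rho(G)).$$

Thus no replacement increases the probability of (12), and $P_{\mathcal E}$ is at least (13). Finally, $R_i^*/z\sim\kappa_i\tau_i\chi_{n_i-1}$ has the law of $\kappa_i\hat\sigma_i$. This proves (3).

**Part (ii).** First enlarge each radius to $\tilde R_i=\max(R_i,\sqrt2\,\tau_i)$, one at a time. Given all radii and all other errors, the values of $Y_i$ allowed by (12) form an interval, possibly empty. Its lower and upper limits are 1-Lipschitz in $R_i$. The enlargement thus adds a set of length at most $2(\tilde R_i-R_i)$. The conditional density of $Y_i$ is at most $\phi(0)/\tau_i$, so the probability of (12) increases by at most

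$$2\phi(0)\,E(\sqrt2-R_i/\tau_i)_+=\varepsilon_{m_i}(z).$$

It remains to show that the probability of (12) with the enlarged radii is at least (13).

Carry out the replacements as above. An unreplaced group has radius at least $\sqrt2$ times its standard deviation. A replaced group has radius $z\ge\sqrt2$ times its conditional standard deviation. Hence Lemma 4(b) applies at every step. The current pair is $(X,\max(R,\sqrt2))$, with $W\sim\chi^2_{n_1-1}$ in Lemma 3. Since $H$ is nondecreasing in $r$, it suffices to prove the pointwise inequality

$$H(X^*,R^*)\le H(X,R). \tag{16}$$

Define a curve $r(x)$ for $x\ge|X|$, starting from $r(|X|)=R$, as follows.

* If $|X|\ge R$, let $r(x)=R+x-|X|$. Its slope is $1$, and $1\le2x/r(x)$. Lemma 3(d) gives $R^*\le r(|X^*|)$.
* If $|X|<R$, let $c=I(X,R)>0$ and $r(x)=\{c+(c^2+4x^2)^{1/2}\}/2$, so that $I(x,r(x))=c$. Its slope is $2x/(c^2+4x^2)^{1/2}\le\min\{1,2x/r(x)\}$. Lemma 3(b) gives $R^*\le r(|X^*|)$.

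In both cases $H(x,r(x))$ is nonincreasing by Lemma 4(b). As $|X^*|\ge|X|$,

$$H(X^*,R^*)\le H(|X^*|,r(|X^*|))\le H(X,R).$$

This proves (16), and hence (4).

**The bounds (5).** Lemma 2 gives $z^2\le m\log(1+\gamma^2)\le m\gamma^2$. Therefore $\varepsilon_m(z)\le2\pi^{-1/2}P(\chi_m^2\le ms)$, and Chernoff's inequality gives the first bound.

For the second, write $\varepsilon_m(z)=\sqrt{2/\pi}\int_0^{\sqrt2}P(\gamma\chi_m\le r)\,dr$ and use $P(\chi_m\le y)\le(y^2/2)^{m/2}/\Gamma(m/2+1)$.

For the third, $\bar\Phi$ is convex on $[0,\infty)$ and $\bar\Phi(1)\ge\phi(1)/2$. Its tangent at 1 gives $\bar\Phi(r)\ge\phi(1)(\sqrt2-r)_+$ for $r\ge0$. Put $r=\gamma\chi_m$ and use $E\bar\Phi(\gamma\chi_m)=\bar\Phi(z)$. $\square$

### A.3 Proof of Theorem 2

Fix a coordinate and apply Theorem 1 to the set of all pairs. By Lemma 1, the probability that some interval fails in this coordinate is at most $\pi_K(z)$ under Calibration I. Under Calibration II it is at most $\pi_K(z)+\sum_i\varepsilon_{m_i}(z)$. In both cases it is at most $\alpha/p$, and summing over coordinates gives the coverage bound.

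A false declaration requires some interval to fail, whichever triples were retained. $\square$

### A.4 Proof of Theorem 3

Since $2\bar\Phi(z)\le\pi_K(z)\le0.1$, we have $z\ge1.64>\sqrt2$. The inequality defining Calibration II is therefore an equality. By (5) and (A.2), $\sum_i\varepsilon_{n_i-1}(z)=o(1/p)$. Under either calibration it follows that

$$\pi_K(z)=(1-o(1))\,\alpha/p .$$

As $\pi_K(z)\le K^2e^{-z^2/2}$, we obtain $z^2=O(\log Kp)$ and $z^4/n\to0$.

Lemma 2 gives $\gamma_m^2(z)\le\exp\{z^2/(m-\frac12)\}-1$. Hence $(n_i-1)\gamma_{m_i}^2(z)\le z^2+o(1)$ uniformly in $i$. Fix $\delta>0$, and put $z_\delta=(z^2+\delta)^{1/2}$ and $\tau_{il}=\sigma_{il}/\sqrt{n_i}$. Chebyshev's inequality for $\chi^2_{n_i-1}$ gives

$$\max_{i,l}P(R_{il}>z_\delta\tau_{il})=O(z^4/n)\to0. \tag{17}$$

(i) Here $\tau_{il}=1$. In a fixed coordinate, consider the two groups with the largest and smallest sample means. The radii are independent of the means. By (17), both radii are at most $z_\delta$ with conditional probability $1-o(1)$, uniformly in the means. This coordinate therefore leads to rejection with probability at least $(1-o(1))\pi_K(z_\delta)$.

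The density of the normal range shows that $-\pi_K'(y)/\phi(y)$ is a constant multiple of

$$\int e^{-u^2}\big\{\Phi(u+y/\sqrt2)-\Phi(u-y/\sqrt2)\big\}^{K-2}\,du ,$$

which is nondecreasing in $y>0$. Hence $\pi_K/\bar\Phi$ is nondecreasing. Since $\phi(y)/\bar\Phi(y)\le2y$ for $y\ge1$,

$$\frac{\pi_K(z_\delta)}{\pi_K(z)}\ge\frac{\bar\Phi(z_\delta)}{\bar\Phi(z)}\ge e^{-\delta}.$$

As $\delta$ is arbitrary, the rejection probability in each coordinate is at least $(1-o(1))\alpha/p$. It is at most $\alpha/p$ by Sect. A.3. The coordinates are independent, and (i) follows.

(ii) Take a triple $(i,j,l)$ attaining the maximum, and call the maximum $\Delta$. The variable $|\bar X_{il}-\bar X_{jl}|/(\tau_{il}^2+\tau_{jl}^2)^{1/2}$ has the law of $|\Delta+Z_1|$. By (17), the half-width on the same scale is at most $z+1$ with probability tending to one. Since $\Delta-z\to\infty$, this interval excludes zero with probability tending to one. $\square$
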